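# Optimal Spike Rates for Distributed ε-Nash Equilibrium Seeking with a Given Number of Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many fixed-weight spikes are needed to hold linear agents at an $\epsilon$-Nash equilibrium (NE) of a quadratic game on an acyclic graph. The agents are square, have no imaginary zeros, face constant or harmonic disturbances, and may fire finite cascades at a single instant. Consider an agent with $m$ inputs, uniform relative degree $r$ and $L\ge m+1$ actuating neurons, whose equilibrium inputs span its input space. We show that the best spike rate over all choices of weights has the exponent of $\epsilon^{-1/(2\kappa)}$, where $\kappa=1-m/L$ for $r=1$ and $\kappa=r-m/(L-1)$ for $r\ge2$. Explicit algebraic weights, independent of $\epsilon$, attain this rate. The controller is designed from noisy local data, given the relative degrees and a feasible linear matrix inequality. Conversely, for any weights and any policy, the same order is necessary along a sequence $\epsilon\to0$, up to a logarithm when $(r,m,L)=(2,1,2)$. For almost every positively spanning choice of weights, $\kappa$ is replaced by $\max\{r-1,\,r(1-m/L)\}$.

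## 1. Introduction

In a network game with dynamical players, Nash equilibrium seeking can be treated as output regulation of the pseudo-gradient (Guo and De Persis, 2021). Wang et al. (2026) computed such a regulator from noisy data and implemented it with fixed-weight spikes. They proved that the outputs eventually form an $\epsilon$-NE for every $\epsilon$ above some finite threshold, and they left open how to evaluate that threshold from data. They also gave two realizations, with $2m$ and with as few as $m+1$ neurons for $m$ inputs. This raises the question of what an additional neuron can buy.

The first difficulty is the accuracy floor. The error bounds of Petri et al. (2025), Eilers et al. (2025), Eilers and Pfister (2026) and Meskin (2026) tend to zero only as the spikes are made smaller. Fernandez Lorden et al. (2026) obtain asymptotic stability with graded spikes, and suggest arrays of fixed-amplitude neurons at different scales as a substitute. In each case, higher accuracy calls for smaller impulses.

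The second difficulty is the lack of a benchmark. These works analyze particular controllers. They do not say how many spikes every controller must spend, or how this depends on the number of neurons. We know of no earlier result that does.

This paper resolves both difficulties through the arithmetic of the weights. A cascade of large spikes with incommensurate weights can have a very small sum, and with more neurons a shorter cascade suffices. Weights that also cancel exactly provide cheap short pulses, which exploit the relative degree. The optimal design gives up one independent weight to obtain such a cancellation.

Several ingredients are classical. Dense and lattice reachable sets of quantized systems were studied by Chitour and Piccoli (2001) and Bicchi et al. (2002). Repeated integration of a quantization error underlies higher-order sigma-delta modulation (Daubechies and DeVore, 2003). Our firing rule follows Boerlin et al. (2013) and Eilers et al. (2025), and our relay resembles a pulse-width pulse-frequency modulator (Anthony et al., 1990). The weights come from Perron's badly approximable linear forms (Schmidt, 1980).

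Under the assumptions of Section 2, the contributions are as follows.

1. With one fixed set of algebraic weights, a distributed data-driven controller reaches any prescribed $\epsilon$ at spike rate $O(\epsilon^{-1/(2\kappa)})$, where
$$\kappa:=r-\frac md,\qquad d:=\begin{cases}L,&r=1,\\ L-1,&r\ge2.\end{cases}\tag{1}$$
The accuracy is certified from the data (Theorems 3.1 and 3.2).
2. No choice of $L$ weights has a better exponent, even for a centralized policy that knows the model and the future (Theorem 4.1).
3. We find the exponent for almost all spanning weights. When all agents have $r\ge2$ and weights that cancel exactly, as defined in Section 2.3, the controller is optimal within a constant factor for all small $\epsilon$ (Theorem 4.2).

Section 2 formulates the problem. Section 3 constructs the controller, and Section 4 proves the lower bounds. Section 5 treats a spacecraft formation, and Section 6 concludes.

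*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $|\cdot|$ for the $\ell^1$ norm, $\mathbf e_j$ for the standard basis vectors, and $\mathbf 1$ for the all-one vector. The relation $X\lesssim Y$ means $X\le cY$, and $X\asymp Y$ means that both directions hold. The constant $c$ may depend on the agents, game, data, weights and disturbance set. It never depends on $\epsilon$, the tuning parameters, the initial state or the policy. Trajectories are right-continuous.

## 2. Problem Formulation and Control Architecture

### 2.1 Network Game and Agents

Agent $i\in\{1,\dots,N\}$ obeys
$$\dot x_i=A_ix_i+B_iu_i+W_i\omega_i,\qquad y_i=C_ix_i,\qquad \dot\omega_i=E_i\omega_i,$$
where $u_i,y_i\in\mathbb R^{m_i}$. The matrix $E_i$ is known and the other matrices are unknown. With in-neighbor set $\mathcal N_i$, its cost is
$$J_i=y_i^\top R_{ii}y_i+Q_{ii}y_i+\sum_{j\in\mathcal N_i}y_i^\top R_{ij}y_j,\qquad S_i:=2R_{ii}=S_i^\top\succ0.$$

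**Assumption 2.1.** The graph is acyclic. Each $E_i$ is diagonalizable with spectrum on the imaginary axis, and $\omega(0)$ ranges over a nonempty compact set $\mathcal W$.

Stack the gradients $e_i=\nabla_iJ_i$. By acyclicity, $e=\widetilde R(y-y^\star)$, where $\widetilde R$ is invertible and $y^\star$ is the unique NE. A profile is an *$\epsilon$-NE* if no agent gains more than $\epsilon$ by deviating. The best gain of agent $i$ is $\frac12e_i^\top S_i^{-1}e_i$. Hence, with $\underline\alpha:=\min_i\lambda_{\min}(S_i)$ and a constant $c_g$ determined by the game,
$$\|e\|^2\le2\underline\alpha\epsilon\ \Longrightarrow\ y\text{ is an }\epsilon\text{-NE}\ \Longrightarrow\ \|y-y^\star\|\le c_g\sqrt\epsilon.\tag{2}$$

**Assumption 2.2.** For a known integer $r_i\ge1$, we have $C_iA_i^lB_i=0$ for $0\le l<r_i-1$, and $G_i:=C_iA_i^{r_i-1}B_i$ is invertible. The triple $(A_i,B_i,C_i)$ has no invariant zero on the imaginary axis.

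The regulator equations then have a unique solution. It gives trigonometric polynomials $x_i^\star(t)$ and $u_i^\star(t)$ that satisfy the agent dynamics with $y_i\equiv y_i^\star$. We call $u_i^\star$ the *demand*. The next assumption is used only for lower bounds.

**Assumption 2.3.** The vectors $u_i^\star(t)$, for $t\ge0$ and $\omega(0)\in\mathcal W$, span $\mathbb R^{m_i}$.

For a single input, this says only that holding the equilibrium requires some nonzero control.

### 2.2 Local Data and Analogue Reference Controller

We use the analogue design of Wang et al. (2026). Agent $i$ runs a standard controllable $m_i$-copy internal model $\dot\zeta_i=\Pi_i\zeta_i+\widehat\Pi_ie_i$ of $\operatorname{blkdiag}(E_i,0)$, in which $\widehat\Pi_i$ has full column rank. Put $\eta_i:=\operatorname{col}(x_i,\zeta_i)$ and
$$\mathsf A_i:=\begin{bmatrix}A_i&0\\ \widehat\Pi_iS_iC_i&\Pi_i\end{bmatrix},\qquad \mathsf B_i:=\begin{bmatrix}B_i\\0\end{bmatrix}.$$
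A local offline experiment supplies a state-input matrix $Z_i$ and a derivative matrix $X_i^+=[\mathsf A_i\ \ \mathsf B_i]Z_i+D_i$. The unknown error satisfies $D_iD_i^\top\preceq\Delta_i\Delta_i^\top$, with $\Delta_i$ known.

**Assumption 2.4.** For each $i$ there are $P_i\succ0$, $H_i$ and $\theta_i>0$ such that
$$\begin{bmatrix}\Delta_i\Delta_i^\top-X_i^+X_i^{+\top}&*\\ -Z_iX_i^{+\top}-\operatorname{col}(P_i,H_i)&-Z_iZ_i^\top\end{bmatrix}\preceq-\theta_iI.$$

This is the inequality of Wang et al. (2026), of the type introduced by Bisoffi et al. (2022). It forces $Z_i$ to have full row rank. Set $K_i:=H_iP_i^{-1}$ and $\widetilde A_{ii}:=\mathsf A_i+\mathsf B_iK_i$. Multiplying by $[I\ \ {-\mathsf A_i}\ \ {-\mathsf B_i}]$ and its transpose gives $\widetilde A_{ii}P_i+P_i\widetilde A_{ii}^\top\preceq-\theta_iI$. Therefore
$$\int_0^\infty\|e^{\widetilde A_{ii}t}\|\,dt\le g_i:=2\|P_i\|^{3/2}\|P_i^{-1}\|^{1/2}/\theta_i.$$

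Let $\widetilde A$ be the network matrix under $u_i=K_i\eta_i$. It is block triangular with diagonal blocks $\widetilde A_{ii}$, and so is Hurwitz. With its neighbors frozen at $y^\star$, each analogue loop has a bounded steady state $\eta_i^\star(t)$ on which $e_i\equiv0$, by the internal model principle (Huang, 2004, Chapter 1). Together these form a solution of the network. For arbitrary inputs, $\chi:=\eta-\eta^\star$ thus satisfies
$$\dot\chi=\widetilde A\chi+\sum_i\mathsf B^{(i)}(u_i-K_i\eta_i),\qquad e=\mathsf C\chi,\tag{3}$$
where $\mathsf B^{(i)}$ is $\mathsf B_i$ in the stacked coordinates and $\mathsf C\chi=\widetilde R\operatorname{col}_i\big(C_i(x_i-x_i^\star)\big)$.

The data bound every matrix in (3). Define
$$\mu_i:=\frac{\|X_i^+\|+\|\Delta_i\|}{\sigma_{\min}(Z_i)},\qquad \bar c:=\max_i\frac{\mu_i}{\sigma_{\min}(\widehat\Pi_iS_i)},\qquad \bar U:=\bar c\sum_i\sum_{j\in\mathcal N_i}\|\widehat\Pi_iR_{ij}\|.$$
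Then $\|[\mathsf A_i\ \mathsf B_i]\|\le\mu_i$ and $\|C_i\|\le\bar c$, and the off-diagonal part of $\widetilde A$ has norm at most $\bar U$. That part is strictly block triangular, so the variation-of-constants series for $e^{\widetilde At}$ has at most $N$ terms. With $g:=\sum_ig_i$,
$$\|\widetilde A\|\le\bar A:=\bar U+\max_i\mu_i(1+\|K_i\|),\qquad \int_0^\infty\|e^{\widetilde At}\|\,dt\le\bar g:=\sum_{l=0}^{N-1}g^{l+1}\bar U^l.\tag{4}$$

### 2.3 Spiking Policies and Their Cost

Agent $i$ has $L_i\ge m_i+1$ actuating neurons, whose fixed weights are the columns of $M_i\in\mathbb R^{m_i\times L_i}$. Their spike counts form a nondecreasing function $n_i:[0,\infty)\to\mathbb Z_+^{L_i}$, and $u_i=M_i\dot n_i$. As in the connected realization of Wang et al. (2026), a finite cascade may occur at one instant, and the state is read when it ends. Every spike of a cascade is counted.

We call $M_i$ *spanning* if its columns positively span $\mathbb R^{m_i}$. Equivalently, it has rank $m_i$ and a kernel vector with positive entries. We call it *balanced* if, in addition, such a vector can be chosen with integer entries.

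**Definition 2.1.** An *$\epsilon$-policy* assigns to each $\omega(0)\in\mathcal W$ initial states and spike counts for which all $x_i$ are bounded and $y(t)$ is an $\epsilon$-NE for all large $t$. Its rate at agent $i$ is
$$\rho_i:=\sup_{\omega(0)\in\mathcal W}\ \limsup_{t\to\infty}|n_i(t)|/t.$$
The infimum of $\rho_i$ over all $\epsilon$-policies is denoted by $\rho_i^\star(\epsilon)$, and is infinite if there are none.

A policy need not be causal or distributed, and it may use the true model.

**Problem 1.** Given the numbers $L_i$, find the slowest possible growth of $\rho_i^\star(\epsilon)$ as $\epsilon\to0$ over all fixed weights. Attain it with a causal distributed controller designed from the data.

## 3. Burst Realization: Synthesis and Guarantees

### 3.1 The Encoder

Fix an agent with spanning weights and drop its index. Reorder the neurons so that the first $m$ columns of $M$ form an invertible matrix $T$. Within the encoder, all input vectors are expressed in the basis $T$, so these columns become $\mathbf e_1,\dots,\mathbf e_m$.

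For $s>0$, let $k(s)$ be the least $k$ such that each of the $2m$ vectors $\pm s\mathbf e_j$ is within distance $s/(4m)$ of some $Mn$ with $n\in\mathbb Z_+^L$ and $|n|\le k$. Choose such *bursts* $n^1,\dots,n^{2m}$ and put $b_p:=Mn^p$. Rounding nonnegative real solutions shows that $k(\bar s)<\infty$ for some $\bar s\ge1$, which we fix.

The encoder has a resolution $s\le\bar s$ with $k(s)<\infty$, a bandwidth $a\ge1$, and an input $v$. Its states are $z\in\mathbb R^m$, a relay vector $\pi\in\{0,\pm h\}^m$, and $q,\dot q,\dots,q^{(r-2)}\in\mathbb R^m$. All start at zero. Between events,
$$\dot z=v,\qquad q^{(r-1)}=\pi-z.$$
If $r=1$, there is no relay: $\pi\equiv0$ and $q=-z$. If $r\ge2$, write $D=d/dt$ and define
$$\sigma:=(D+a)^{r-2}q,\qquad \gamma:=3\sqrt m+4\cdot3^{r-2}.$$
The signal $\sigma$ is continuous. At each event, two rules are applied in order.

*Relay rule.* If $\pi_j=0$ and $|\sigma_j|$ reaches $s/a$, set $\pi_j=-h\operatorname{sgn}\sigma_j$. If $\pi_j\ne0$ and $\sigma_j$ reaches $0$, set $\pi_j=0$. A jump $\Delta\pi$ is executed in one of two modes.

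- In *direct mode*, which requires balanced weights, $h=\lceil2\gamma s\rceil$ and the agent fires spikes whose weights sum to $\Delta\pi$. This takes $O(1)$ spikes. Indeed, $\mathbf e_j$ is a column of $M$, and $-\mathbf e_j$ is obtained by subtracting one from the $j$th entry of a positive integer kernel vector.
- In *indirect mode*, $h=2\gamma s$ and $\Delta\pi$ is added to $z$ without firing.

*Burst rule.* While $b_p^\top z\ge\|b_p\|^2$ for some $p$, take the least such $p$, fire $n^p$, and replace $z$ by $z-b_p$.

Under either rule, $\pi-z$ jumps by exactly the sum of the weights fired. In the sense of distributions,
$$q^{(r)}=u-v.\tag{5}$$
The encoder uses $2m$ internal threshold units and at most $m$ relays, whatever the accuracy.

**Lemma 3.1.** *Every cascade is finite. On any interval $[0,t]$ on which the encoder runs with a bounded input,*
$$\|q\|\le3\sqrt m\,s\,a^{1-r},\qquad \|q^{(l)}\|\lesssim1\quad(0\le l\le r-1),\tag{6}$$
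*with constants independent of $v$. In direct mode, and when $r=1$, the numbers of spikes and of events are*
$$\lesssim\frac{k(s)}s\int_0^t\|v\|+at.$$
*In indirect mode, the same bound holds with $k(s)at$ in place of $at$.*

*Proof:* We have $\frac34s\le\|b_p\|\le\frac54s$. A burst lowers $\|z\|^2$ by $2b_p^\top z-\|b_p\|^2\ge\|b_p\|^2\ge s^2/2$, so cascades are finite. For every $z$, some $p$ satisfies $b_p^\top z\ge3s\|z\|/(4\sqrt m)$. Hence $\|z\|\le3\sqrt m\,s$ outside cascades. This proves (6) for $r=1$.

Let $r\ge2$. With zero initial conditions, the filters $a/(D+a)$ and $D/(D+a)$ have sup-norm gains at most $1$ and $2$. Thus
$$|q_j^{(l)}|\le2^la^{l-r+2}\sup|\sigma_j|,\qquad 0\le l\le r-2.\tag{7}$$
Moreover,
$$\dot\sigma_j=\pi_j-z_j+\sum_{l=0}^{r-3}\binom{r-2}{l}a^{r-2-l}q_j^{(l+1)}.$$
As long as $|\sigma_j|$ has not exceeded $2s/a$, these relations give $|\dot\sigma_j-\pi_j|\le\gamma s$. Since $h\ge2\gamma s$, the signal $\sigma_j$ moves toward zero whenever $\pi_j\ne0$. Consequently $|\sigma_j|\le s/a$ at all times, and (6) follows from (7) and $q^{(r-1)}=\pi-z$.

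A completed phase with $\pi_j=0$ starts at $\sigma_j=0$ and lasts at least $1/(\gamma a)$. There are therefore at most $2m\gamma at$ relay switches.

Finally, the flow raises $\|z\|^2$ by at most $6\sqrt m\,s\int_0^t\|v\|$, and each indirect switch raises it by $O(s^2)$. The number of bursts is thus $\lesssim s^{-1}\int_0^t\|v\|$ plus a constant times the number of indirect switches. Each burst has at most $k(s)$ spikes. ∎

We now close the loop with $v_i=K_i\eta_i$. The following constants are computable from the data, the costs and the weights:
$$\Gamma_i:=\|\widetilde R\|\,\bar c\,\mu_i\bar A^{r_i-1}(1+\bar A\bar g),\qquad \Lambda_i:=\frac{\sqrt{2\underline\alpha}}{6N\sqrt{m_i}\,\|T_i\|\,\Gamma_i}.$$

**Theorem 3.1.** *Let Assumptions 2.1, 2.2 and 2.4 hold, and let every agent have spanning weights and run the encoder. For every initial $\eta$ and every $\omega(0)\in\mathcal W$, the closed loop is forward complete, Zeno-free and bounded. Its rates satisfy*
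$$\rho_i\lesssim\begin{cases}k_i(s_i)/s_i+a_i,&\text{in direct mode or if }r_i=1,\\ k_i(s_i)(1/s_i+a_i),&\text{in indirect mode.}\end{cases}\tag{8}$$
*If*
$$s_i\,a_i^{1-r_i}\le\Lambda_i\sqrt\epsilon\quad\text{for all }i,\tag{9}$$
*then $y(t)$ is an $\epsilon$-NE for all large $t$.*

*Proof:* Express $q_i$ in the original input coordinates, which multiplies its bound by $\|T_i\|$. We extend the jump-cancelling coordinate of Eilers et al. (2025) and Wang et al. (2026) to order $r_i$:
$$\xi:=\chi-\sum_i\sum_{l=0}^{r_i-1}\widetilde A^l\mathsf B^{(i)}q_i^{(r_i-1-l)}.$$
By (3) and (5), the sums in $\dot\xi$ telescope, leaving
$$\dot\xi=\widetilde A\xi+\sum_i\widetilde A^{r_i}\mathsf B^{(i)}q_i.\tag{10}$$
The bounds (6) do not depend on $v_i$. Hence $\xi$, $\eta$ and $v$ are bounded on the maximal interval of existence. Lemma 3.1 then allows only finitely many events in finite time. After an event neither rule is active, so the flow continues for a positive time. The solution is therefore complete and Zeno-free.

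Since $\widetilde A$ is Hurwitz and $\mathcal W$ is compact, (10) also gives $\limsup\|v_i\|\lesssim1$. Lemma 3.1 now yields (8).

Let $\mathcal V_l$ be the span of the columns of $B_i,\dots,A_i^lB_i$, placed in the $x_i$ coordinate. For $l\le r_i-2$, we have $C_i\mathcal V_l=0$. Every internal model sees $x_i$ only through $C_ix_i$, so $\widetilde A\mathcal V_l\subset\mathcal V_{l+1}$ and $\mathsf C\mathcal V_l=0$. It follows that $\mathsf C\widetilde A^l\mathsf B^{(i)}=0$ for $l\le r_i-2$, and
$$e=\mathsf C\xi+\sum_i\mathsf C\widetilde A^{r_i-1}\mathsf B^{(i)}q_i.$$
By (4), (6), (9) and (10),
$$\limsup_{t\to\infty}\|e\|\le\sum_i\Gamma_i\sup\|q_i\|\le\tfrac12\sqrt{2\underline\alpha\epsilon}.$$
The last claim follows from (2). ∎

**Remark 3.1.** The constants $\Lambda_i$ require a few network-wide scalars offline. Online, an agent uses only its own state and its neighbors' outputs.

### 3.2 Algebraic Weights

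It remains to find weights with short bursts. The next lemma is a standard transference argument from the geometry of numbers.

**Lemma 3.2.** *Let $V\in\mathbb R^{m\times d}$ have rank $m<d$, and suppose that*
$$\|Vn\|\gtrsim|n|^{-\tau}\qquad\text{for all }n\in\mathbb Z^d\setminus\{0\},\tag{11}$$
*where $\tau=(d-m)/m+\iota$ and $0\le m\iota<\tau$. Let $M=[V\ \ {-V\mathbf 1}]$, or let $M=V$ if $V$ is spanning. Then $k(s)\lesssim s^{-(1+m\iota)/(\tau-m\iota)}$ for $0<s\le1$.*

*Proof:* For $t\ge1$ and a small constant $c$, the symmetric convex body
$$\mathcal K:=\{x\in\mathbb R^d:\ |x|\le t,\ \|Vx\|\le ct^{-\tau}\}$$
contains no nonzero integer point. Its volume is $\gtrsim t^{d-m-m\tau}=t^{-m\iota}$. Minkowski's second theorem states that its successive minima satisfy $\lambda_1\cdots\lambda_d\operatorname{vol}\mathcal K\le2^d$. Since $\lambda_1\ge1$, we obtain $\lambda_d\lesssim t^{m\iota}$.

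Expand any $x\in\mathbb R^d$ in $d$ independent integer vectors from $\lambda_d\mathcal K$, and round the coefficients. This gives $n\in\mathbb Z^d$ with
$$|n-x|\lesssim t^{1+m\iota},\qquad \|V(n-x)\|\lesssim t^{-\tau+m\iota}.$$
Choose $t\asymp s^{-1/(\tau-m\iota)}$ so that the second bound is at most $s/(4m)$. Take $x$ with $Vx=\pm s\mathbf e_j$ and $|x|\lesssim1$.

If $M=V$, first add to $x$ a positive kernel vector of size $\asymp t^{1+m\iota}$, large enough to force $n\ge0$. Otherwise, use the burst $\operatorname{col}(n,0)+|n|\mathbf 1$. ∎

Let $d$ be given by (1). If $d=m$, put $V=I_m$. If $d>m$, take a monic irreducible integer polynomial of degree $d$ with real roots $\vartheta_1,\dots,\vartheta_d$, all negative if $r=1$. Put $V_{jl}:=\vartheta_j^{\,l-1}$ for $j\le m$ and $l\le d$. The weights are
$$M=V\quad(r=1),\qquad M=[V\ \ {-V\mathbf 1}]\quad(r\ge2).\tag{12}$$
They may be multiplied on the left by any invertible matrix, so the spikes can be as large as desired.

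One suitable polynomial is $\prod_{l=1}^d(x+4l)-2$. It is irreducible by Eisenstein's criterion at $2$, and it alternates in sign at $-2,-6,\dots,-4d-2$.

**Theorem 3.2.** *Let Assumptions 2.1, 2.2 and 2.4 hold, and give each agent the weights (12). For $\epsilon\in(0,1]$, choose*
$$a_i=\max\{1,(\Lambda_i\sqrt\epsilon)^{-1/\kappa_i}\},\qquad s_i=a_i^{\,m_i/d_i-1},$$
*with direct mode when $r_i\ge2$. Then $y(t)$ is eventually an $\epsilon$-NE from every initial state, and $\rho_i\lesssim\epsilon^{-1/(2\kappa_i)}$ for all $i$.*

*Proof:* The matrix $V$ has rank $m$, so $M$ is balanced when $r\ge2$. When $r=1$, the coefficients of $\prod_{j<d}(x-\vartheta_j)$ form a positive kernel vector, so $M$ is spanning.

Suppose $d>m$. For $n\ne0$, the number $\sum_ln_l\vartheta_1^{l-1}$ is a nonzero algebraic integer. Its norm is a nonzero integer, and hence
$$1\le\prod_{j=1}^d\Big|\sum_ln_l\vartheta_j^{l-1}\Big|\lesssim\|Vn\|^m|n|^{d-m}.$$
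This is (11) with $\iota=0$. Lemma 3.2 gives $k(s)/s\lesssim s^{-d/(d-m)}=a$. If $d=m$, then $s=1$ and $k(1)\le m$.

In both cases $sa^{1-r}=a^{-\kappa}$, so (9) holds, and (8) gives $\rho\lesssim a$. ∎

## 4. Arbitrary Weights: Lower Bounds and Optimality

Assumptions 2.1–2.3 are in force throughout this section. Fix an agent with arbitrary weights and drop its index. Change its input coordinates so that $\mathbf e_1,\dots,\mathbf e_m$ are values of the demand. This affects only constants.

Call $(\rho,\delta)$, with $\delta>0$, *attainable* if for each $\omega(0)\in\mathcal W$ the agent has a bounded trajectory with rate at most $\rho$ on which $\|y-y^\star\|\le\delta$ eventually. By (2), if $(\rho,c_g\sqrt\epsilon)$ is not attainable, then $\rho^\star(\epsilon)\ge\rho$.

The first lemma shows that during a pause between spikes, the accumulated weights must be close to the accumulated demand.

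**Lemma 4.1.** *Along such a trajectory with $\delta\le1$, there are a time $t_0$ and a function $\varphi$ such that, for $t_0\le t\le t'$,*
$$M\big(n(t')-n(t)\big)=\int_t^{t'}u^\star+\varphi(t')-\varphi(t)+O\big(\delta(t'-t)\big).\tag{13}$$
*If $r=1$, then $\|\varphi\|\lesssim\delta$ after $t_0$. In general, there is a constant $\ell_0>0$ such that*
$$\|\varphi\|\lesssim\delta\ell^{1-r}+\ell\tag{14}$$
*on every interval after $t_0$ of length $\ell\le\ell_0$ on which $n$ is constant.*

*Proof:* Put $\tilde y:=y-y^\star$. By Assumption 2.2, the dynamics of $x-x^\star$ have the Byrnes–Isidori form (Ilchmann et al., 2007)
$$\tilde y^{(r)}=\sum_{j=0}^{r-1}\Phi_j\tilde y^{(j)}+C_0\psi+G(u-u^\star),\qquad \dot\psi=A_0\psi+B_0\tilde y,$$
where the eigenvalues of $A_0$ are the invariant zeros. The matrix $A_0$ is hyperbolic and $\psi$ is bounded. Solving the stable part forward and the unstable part backward shows that $\|\psi\|\lesssim\delta$ after some $t_0$. Define
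$$\varphi:=G^{-1}\Big(\tilde y^{(r-1)}-\sum_{j=1}^{r-1}\Phi_j\tilde y^{(j-1)}\Big).$$
Then $\dot\varphi=u-u^\star+G^{-1}(\Phi_0\tilde y+C_0\psi)$, which gives (13). For $r=1$, we have $\varphi=G^{-1}\tilde y$.

On an interval of length $\ell\le1$ where $n$ is constant, let $Y:=\max_{j<r}\sup\|\tilde y^{(j)}\|$. There, $\|\tilde y^{(r)}\|\lesssim1+Y$. The Landau–Kolmogorov inequality
$$\sup\|\tilde y^{(j)}\|\lesssim\ell^{-j}\sup\|\tilde y\|+\ell^{r-j}\sup\|\tilde y^{(r)}\|$$
yields $Y\lesssim\delta\ell^{1-r}+\ell(1+Y)$. For small $\ell$, the term $\ell Y$ is absorbed into the left side. ∎

We need two arithmetic quantities.

- Let $f(s)$ be the least $k$ such that, for each $j$, some $n\in\mathbb Z^L$ has $|n|\le k$ and $\|Mn-s\mathbf e_j\|\le s/(4m)$. Put $f(s)=\infty$ if there is no such $k$.
- Let $\mathcal B(k,\beta)$ be the largest number of distinct vectors in a componentwise increasing chain $0=n^0\le n^1\le\cdots$ in $\mathbb Z_+^L$ with $|n^l|\le k$ and $\|Mn^l\|\le\beta$.

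The next lemma bounds the accuracy of every policy in terms of these quantities.

**Lemma 4.2.** *There are constants $c_1\in(0,1)$ and $c_2\ge1$ with the following property. Let $0<s\le c_1$, and let $k$ be an integer with $1\le k\le f(s)$. If $(\rho,\delta)$ is attainable and $\rho\le c_1k/s$, then*
$$\delta\ge c_1s^r\,\mathcal I^{1-r},\qquad \mathcal I:=\int_0^1\min\{k,\ \mathcal B(k,c_2st^{1-r})\}\,dt\in[1,k].\tag{15}$$

*Proof:* Let $c_0\in(0,1)$ be a small constant, and take $c_1\le c_0^r$. If $\delta>(c_0s)^r$, then (15) holds. Assume therefore that $\delta\le(c_0s)^r$. For $r\ge2$, put
$$\ell_*:=\big(\delta/(c_0s)\big)^{1/(r-1)}\le c_0s.$$

We first select a window with few spikes. Fix $j$ and a disturbance for which $u^\star$ takes the value $\mathbf e_j$. The demand is almost periodic and Lipschitz. Hence there are $\tau_0,\tau_1>0$ such that every interval of length $\tau_1$ contains one of length $\tau_0$ on which $\|u^\star-\mathbf e_j\|\le1/(8m)$.

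For $2s\le\tau_0$, the interval $[t_0,t]$ therefore contains at least $(1-o(1))\,t\tau_0/(4s\tau_1)$ disjoint half-open windows of length $2s$ on which this inequality holds. Together they contain at most $(\rho+o(1))t$ spikes. If $c_1<\tau_0/(4\tau_1)$, one of them contains fewer than $k$ spikes. Call it $\mathcal J_j$.

The spikes cut $\mathcal J_j$ into at most $k$ half-open *gaps* on which $n$ is constant. Call a gap *long* if $r=1$ or its length is at least $\ell_*$, and *short* otherwise. Lemma 4.1, applied to subintervals of length $\ell_*$ when $r\ge2$, gives $\|\varphi\|\lesssim c_0s$ on long gaps.

Suppose the short gaps of $\mathcal J_j$ have total length less than $s$. Then some pair $t,t+s\in\mathcal J_j$ lies entirely in long gaps. By (13), the vector $n':=n(t+s)-n(t)$ satisfies $|n'|<k$ and
$$\|Mn'-s\mathbf e_j\|\le\frac s{8m}+O(c_0s)\le\frac s{4m},$$
provided $c_0$ is small. If this happened for every $j$, we would have $f(s)<k$, a contradiction. Hence $r\ge2$, and in some window the short gaps have total length at least $s$.

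In that window, fix $\ell\le\ell_*$ and consider the gaps of length at least $\ell$. Subtract the spike count on the first of them from the count on each. This gives a chain of distinct vectors $n'$ with $|n'|\le k$. By (13) and (14),
$$\|Mn'\|\lesssim s+\delta\ell^{1-r}+\ell\lesssim s(\ell/\ell_*)^{1-r}.$$
The number of these gaps is thus at most $\min\{k,\mathcal B(k,c_2s(\ell/\ell_*)^{1-r})\}$. Integrating over $\ell\in(0,\ell_*)$ bounds the total length of the short gaps, so $s\le\ell_*\mathcal I$. Finally,
$$\delta=c_0s\ell_*^{r-1}\ge c_0s^r\mathcal I^{1-r}.\qquad∎$$

Special weights may have unusually short bursts at some scales. The following volume argument, similar to counting bounds in gate synthesis (Harrow et al., 2002), finds scales at which they do not. Write
$$\mathcal S(k,\beta):=\{n\in\mathbb Z^L:\ |n|\le k,\ \|Mn\|\le\beta\}.$$

**Lemma 4.3.** *Suppose $f(s)<\infty$ for all small $s$. Then there is a sequence $s\to0$ along which $k=f(s)$ satisfies*
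$$k\gtrsim s^{-m/(L-m)},\qquad \#\mathcal S(k,\beta)\lesssim\beta^mk^{L-m}\quad\text{for all }\beta\ge s.$$

*Proof:* The hypothesis implies that $M$ has rank $m$. Fixing the $L-m$ coordinates outside an invertible submatrix gives
$$\#\mathcal S(k,\beta)\lesssim\beta^mk^{L-m}\qquad(k,\beta\ge1).\tag{16}$$

Let $s_j=2^{-j}$ for $j\ge j_0$, with $j_0$ large, and put $F_J:=\sum_{j=j_0}^Jf(s_j)$. The vectors $Mn$ defining $f(s_j)$ form a matrix $V_j$ with $\|V_j-s_jI\|\le s_j/4$.

Given $\|x\|\le1$, subtract from it the combination of columns of $V_{j_0}$ obtained by rounding $V_{j_0}^{-1}x$. Repeat on the remainder with $V_{j_0+1},\dots,V_J$. After step $j$, the remainder has norm at most $\sqrt m\,s_j$, so all integer coefficients are bounded. Thus $x$ is within $\sqrt m\,s_J$ of some $Mn$ with $|n|\lesssim F_J$.

Let $s_J\le\beta\le1$. Choose $\gtrsim\beta^{-m}$ points of the unit ball with mutual distances greater than $(2\sqrt m+2)\beta$, and approximate each in this way. The translates of $\mathcal S(F_J,\beta)$ by the resulting integer vectors are disjoint. They all lie in $\mathcal S(cF_J,2+\sqrt m)$ for a constant $c$. By (16),
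$$\#\mathcal S(F_J,\beta)\lesssim\beta^mF_J^{L-m}.\tag{17}$$

Since $0\in\mathcal S(F_J,s_J)$, it follows that $F_J\gtrsim s_J^{-m/(L-m)}$. So $F_J$ grows at least exponentially in $J$, and $f(s_J)/F_J=1-F_{J-1}/F_J$ cannot tend to zero. Along a subsequence, $F_J\asymp f(s_J)$. Now (16) and (17) prove the lemma. ∎

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold.*

*(i) For every choice of weights and every agent $i$, there is a sequence $\epsilon\to0$ along which*
$$\rho_i^\star(\epsilon)\gtrsim\epsilon^{-1/(2\kappa_i)}.$$
*If $(r_i,m_i,L_i)=(2,1,2)$, the right side is to be divided by $\log(1/\epsilon)$.*

*(ii) For the weights (12), the bound holds for all small $\epsilon$, without the logarithm. If Assumption 2.4 also holds, then $\rho_i^\star(\epsilon)\asymp\epsilon^{-1/(2\kappa_i)}$.*

*Proof:* (i) Suppose first that $f(s)=\infty$ for some fixed $s\le c_1$. Apply Lemma 4.2 with $k=\lceil\rho s/c_1\rceil$ and $\mathcal I\le k$. Every attainable pair with $\rho\ge1$ satisfies
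$$\delta\gtrsim\rho^{1-r}.\tag{18}$$
This suffices, because $\kappa\ge r-1$.

Otherwise, take $s$ and $k$ from Lemma 4.3 and set $\rho:=c_1k/s$, which tends to infinity. Let $(\rho,\delta)$ be attainable. If $r=1$, then $\delta\ge c_1s$ and $\rho\gtrsim s^{-L/(L-m)}$. Hence $\delta\gtrsim\rho^{-(1-m/L)}$.

Let $r\ge2$, and put
$$X:=s^mk^{L-m-1},\qquad \nu:=m(r-1)\ge1,\qquad \theta:=\frac1{(r-1)(L-1)}\le\frac1\nu.$$
Since $\mathcal B\le\#\mathcal S$, Lemma 4.3 gives
$$\mathcal I\lesssim k\int_0^1\min\{1,Xt^{-\nu}\}\,dt.$$
For $X\ge1$, the integral equals $1$. For $X<1$, it is $\lesssim X^{1/\nu}$ when $\nu>1$, and equals $X(1+\log(1/X))$ when $\nu=1$. In every case it is $\lesssim X^\theta$, unless $\nu=\theta=1$. Outside that case, (15) gives
$$\delta\gtrsim s^rk^{1-r}X^{-1/(L-1)}=(s/k)^{\,r-m/(L-1)}\asymp\rho^{-\kappa}.$$
The case $\nu=\theta=1$ is exactly $(r,m,L)=(2,1,2)$. There $X=s$ and $\rho\gtrsim1/s$, so (15) gives $\delta\gtrsim1/(\rho\log\rho)$.

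For each $\rho$ in the sequence, choose $\epsilon$ so that $c_g\sqrt\epsilon$ is half the lower bound obtained for $\delta$. Then $\rho^\star(\epsilon)\ge\rho$, which proves (i).

(ii) If $d=m$, the weights generate a lattice. Then $f(s)=\infty$ for small $s$, and (18) is the desired bound because $\kappa=r-1$.

If $d>m$, every $Mn$ equals $Vn'$ for an integer vector with $|n'|\lesssim|n|$. By (11), $f(s)\gtrsim s^{-m/(d-m)}$. Given any large $\rho$, we can therefore choose $s\asymp\rho^{-(1-m/d)}$ and $k\le f(s)$ with $k\asymp\rho s$ and $\rho\le c_1k/s$. Using $\mathcal I\le k$ in (15) gives $\delta\gtrsim s\rho^{1-r}\asymp\rho^{-\kappa}$. The matching upper bound is Theorem 3.2. ∎

Theorems 3.2 and 4.1 determine the optimal exponent in Problem 1. We next consider weights that the designer cannot choose.

**Theorem 4.2.** *Let Assumptions 2.1–2.4 hold.*

*(i) For Lebesgue-almost every choice of spanning weights, as $\epsilon\to0$,*
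$$\rho_i^\star(\epsilon)=\epsilon^{-1/(2\hat\kappa_i)+o(1)},\qquad \hat\kappa_i:=\max\{r_i-1,\ r_i(1-m_i/L_i)\}.$$
*The controller of Section 3 attains this exponent.*

*(ii) Suppose every agent has $r_i\ge2$ and balanced weights. Let each agent use direct mode and minimize $k_i(s)/s+a$, subject to (9), over $s\in\{\bar s_i,\bar s_i/2,\bar s_i/4,\dots\}$ and $a\ge1$. Then $\rho_i\lesssim\rho_i^\star(\epsilon)$ for all $i$ and all small $\epsilon$.*

*Proof:* (i) Within a bounded set of matrices, those with $\|Mn\|\le|n|^{-\tau}$ have measure $\lesssim|n|^{-m(\tau+1)}$. This is summable over $n\in\mathbb Z^L\setminus\{0\}$ when $\tau>(L-m)/m$. By the Borel–Cantelli lemma, almost every $M$ satisfies (11), with $V=M$, for all such $\tau$. Lemma 3.2 then gives $k(s)\le s^{-m/(L-m)-o(1)}$.

For the upper bound, use indirect mode. If $\hat\kappa=r-1$, take $s=\bar s$ and $a\asymp\epsilon^{-1/(2(r-1))}$. Otherwise, take $s=1/a\asymp\epsilon^{1/(2r)}$. In both cases (9) can be met, and (8) gives the stated exponent.

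For the lower bound, fix $\tau>(L-m)/m$ with $\tau\ne r-1$. By (11), $f(s)\gtrsim s^{-1/\tau}$. For any large $\rho$, Lemma 4.2 thus applies with $s\asymp\rho^{-\tau/(\tau+1)}$ and $k\asymp s^{-1/\tau}$.

Consecutive elements of a chain counted by $\mathcal B(k,\beta)$ differ by a nonnegative vector of $\ell^1$ norm $\gtrsim\beta^{-1/\tau}$, and these norms add up to at most $k$. Hence $\mathcal B(k,\beta)\lesssim1+k\beta^{1/\tau}$, and
$$\mathcal I\lesssim\int_0^1\min\{k,\,t^{-(r-1)/\tau}\}\,dt.$$
If $\tau>r-1$, then $\mathcal I\lesssim1$ and $\delta\gtrsim s^r\asymp\rho^{-r\tau/(\tau+1)}$. If $\tau<r-1$, then $\mathcal I\lesssim k^{1-\tau/(r-1)}$ and $\delta\gtrsim(s/k)^{r-1}\asymp\rho^{1-r}$. Letting $\tau$ decrease to $(L-m)/m$ proves (i).

(ii) The minimum exists, because $s=\bar s$ is feasible and the objective is at least $1/s$. In particular, $\rho^\star(\epsilon)<\infty$. Take any $\rho>\rho^\star(\epsilon)$ and put $\delta=c_g\sqrt\epsilon$, so that $(\rho,\delta)$ is attainable. It suffices to exhibit feasible parameters with objective $\lesssim\rho$.

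Lemma 4.2 with $k=1$ and $s=(2\delta/c_1)^{1/r}$ shows that $\delta\rho^r\gtrsim1$. So $\rho\ge1$ for small $\epsilon$. Now put $s:=c_3\delta\rho^{r-1}$, with $c_3$ large enough that $\rho s\ge1$.

Suppose $s$ is below a sufficiently small constant, and let $k:=\lceil\rho s/c_1\rceil$. If $k\le f(s)$, then (15) gives $\delta\gtrsim s\rho^{1-r}=c_3\delta$, with an implied constant independent of $c_3$. This is false for large $c_3$. Hence $f(s)<k\lesssim\rho s$.

Rounding in the basis that defines $f(s)$ approximates any vector of norm $O(s)$ by some $Mn$ with $|n|\lesssim f(s)$. The error is at most a fixed multiple of $s$. Adding $|n|$ times a positive integer kernel vector makes $n$ nonnegative. So if $s'$ is an admissible dyadic resolution that is a sufficiently large but bounded multiple of $s$, then $k(s')\lesssim f(s)$, and thus $k(s')/s'\lesssim\rho$.

If instead $s$ exceeds the small constant, take $s'=\bar s$. In both cases, $s'\lesssim\delta\rho^{r-1}$ and $k(s')/s'\lesssim\rho$. Since $r\ge2$, a large constant multiple $a$ of $\rho$ satisfies (9) with resolution $s'$. The claim follows from (8). ∎

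**Remark 4.1.** If the weights generate a lattice, (18) applies whatever the number of neurons. An agent with $r=1$ then has an accuracy floor. For $r\ge2$, it needs a rate $\gtrsim\epsilon^{-1/(2(r-1))}$, which the choice $s=\bar s$ attains. Generic weights improve on this exponent only when $L>rm$. For $r\ge2$, the weights (12) improve on it as soon as $L\ge m+2$.

**Remark 4.2.** The improvement requires clustered spikes. Suppose the weights are nonzero and successive spikes of an agent are at least $\ell$ apart, with $\ell$ small. By (13), each spike makes $\varphi$ jump by its weight. If spiking never stops, (14) on the two adjacent gaps gives $\delta\gtrsim\ell^{r-1}$. Evenly spaced firing therefore cannot beat the lattice exponent.

## 5. Example: Spacecraft Formation Reconfiguration

We evaluate the theorems for the formation studied by Wang et al. (2026); no simulation is involved. Each spacecraft obeys the planar Clohessy–Wiltshire–Hill equations, with force as input and position as output. Thus $m=r=2$, and there are no invariant zeros. The disturbance rotates, so whenever it is nonzero the demand traces a circle and Assumption 2.3 holds. That paper reports data for which Assumption 2.4 holds.

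Its two weight matrices are multiples of $[I_2\ \ {-I_2}]$ and $[I_2\ \ {-\mathbf 1}]$. Both generate lattices, so by Remark 4.1 the best accuracy they allow at rate $\rho$ is $\epsilon\asymp\rho^{-2}$.

Now apply (12) to $x^3+x^2-2x-1$, with $\vartheta_1=2\cos(2\pi/7)$ and $\vartheta_2=2\cos(4\pi/7)$. After normalization, the four weights are
$$M=\begin{bmatrix}1&0&\alpha&-1-\alpha\\0&1&\beta&-1-\beta\end{bmatrix},\qquad \alpha=-\vartheta_1\vartheta_2\approx0.555,\quad \beta=\vartheta_1+\vartheta_2\approx0.802.$$
They achieve $\epsilon\asymp\rho^{-8/3}$, and no four weights achieve a larger exponent. The table lists the exponent $p$ in $\epsilon=\rho^{-p+o(1)}$.

| Neurons $L$ | 3 | 4 | 5 | 6 | $L\to\infty$ |
|---|---|---|---|---|---|
| Spanning lattice weights | 2 | 2 | 2 | 2 | 2 |
| Almost all spanning weights | 2 | 2 | 12/5 | 8/3 | 4 |
| Optimal weights | 2 | 8/3 | 3 | 16/5 | 4 |

## 6. Conclusions

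Under Assumptions 2.1–2.4, the optimal exponent relating spike rate to equilibrium accuracy depends only on the relative degree, the number of inputs and the number of actuating neurons. Fixed algebraic weights and a data-driven controller attain it, and no other weights or policy improve it.

The results concern long-run rates as $\epsilon\to0$, with instantaneous cascades, exactly known weights and exact online measurements. The constants, including the data certificate, may be conservative. For arbitrary weights, the lower bound is proved along a sequence of accuracies and carries a logarithm in one case. Refractory periods, uncertain weights and mixed relative degrees within one agent remain to be studied.
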